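# THE COMPLEXITY OF STATIONARY POINTS FOR A SIGMOID NEURON WITH A PENALTY TERM: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract** *Convergence theorems for online gradient training promise a stationary point of the error function. We determine the worst-case complexity of finding one for a single neuron whose squared pre-activations are penalized with a fixed rational coefficient $\lambda>0$. The dimension and the examples are part of the input. For the logistic function, the square error and binary targets, put $\lambda_*=(55\sqrt{33}-39)/4608\approx0.0601$. If $\lambda\ge\lambda_*$, a point with gradient norm at most $\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$. If $\lambda<\lambda_*$, this problem is CLS-complete. It is then CLS-hard even to approximate the training outputs of some stationary point within a constant root mean square error depending on $\lambda$. The same approximation is PLS-hard for local minimizers and NP-hard for global minimizers. We prove the dichotomy for a class of analytic Lipschitz losses. With ordinary weight decay, the logistic neuron is CLS-complete for every positive rational coefficient.*

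**Key words** *Feedforward neural network, Penalty term, Stationary point, Local minimum, Computational complexity, CLS.*

**AMS subject classifications** 68T07, 68Q17, 90C26

## 1 Introduction

The convergence theory of online gradient training usually ends with stationarity. Kong and Wu [2] studied a neuron with a penalty term and a fixed order of examples. Shao, Wu and Li [1] allowed a new order in every cycle, and obtained bounded weights and a vanishing gradient. Convergence of the weights themselves is now known under the Kurdyka–Łojasiewicz inequality [3]. These statements are asymptotic. We ask whether the point they promise can be located efficiently, by the online gradient method or by any other algorithm.

The error function of [1] is

$$E(\omega)=\frac12\sum_{i=1}^J\big(O^i-\sigma(\omega\cdot\xi^i)\big)^2+\frac\lambda2\sum_{i=1}^J(\omega\cdot\xi^i)^2,\qquad\omega\in\mathbb R^N. \tag{1.1}$$

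Let $\sigma(t)=1/(1+e^{-t})$ and $O^i\in\{0,1\}$. Replacing $\xi^i$ by $-\xi^i$ whenever $O^i=0$ gives

$$E(\omega)=\sum_{i=1}^J\varphi(\omega\cdot\xi^i),\qquad\varphi(t)=f(t)+\frac\lambda2t^2, \tag{1.2}$$

with $f=(1-\sigma)^2/2$. We treat (1.2) for every loss of the following kind.

**Assumption 1** The function $f:\mathbb R\to\mathbb R$ extends holomorphically to a strip $|\operatorname{Im}z|<h_0$ on which $f'$ is bounded, and $f''(t)\to0$ as $t\to\pm\infty$. For rational $t$, the value $f(t)$ can be computed within $2^{-L}$ in time polynomial in $L$ and the length of $t$.

Fix $f$ and a rational $\lambda>0$, and put

$$\lambda_*=\sup_{t\in\mathbb R}\,(-f''(t)).$$

An instance is a list of rational inputs $\xi^1,\dots,\xi^J$, with repetitions allowed. They are the rows of a matrix $\Xi$. For $v\in\mathbb R^n$ write $\operatorname{rms}(v)=\|v\|/\sqrt n$. We consider two tasks.

**Problem S** Given also a rational $\varepsilon>0$ in binary, find an *$\varepsilon$-stationary point*, that is, a point $\omega$ with $\|\nabla E(\omega)\|\le\varepsilon$.

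**Problem N$_c$** Find $z\in\mathbb Q^J$ such that $\operatorname{rms}(z-\Xi\omega^*)\le c$ for some stationary point $\omega^*$.

Both always have solutions, because $E$ attains its minimum. They are a weak and a strong approximation problem in the sense of [12].

Recall that PLS is the complexity class of local search and PPAD is that of approximate Brouwer fixed points. Their intersection is the class CLS, which captures gradient descent on general smooth functions over bounded domains [7]. Under cryptographic assumptions it contains problems with no polynomial-time algorithm [11]. Membership and hardness are understood under polynomial-time reductions of search problems.

We obtain a complete classification under Assumption 1. If $f'(0)=0$ or $\lambda\ge\lambda_*$, both problems are solvable in polynomial time. In every other case, Problem S is CLS-complete and Problem N$_c$ is CLS-hard for a constant $c=c(f,\lambda)>0$. Thus the stationary points of one neuron are as hard to find as those of a general smooth minimization problem on a box.

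These are worst-case results. They do not say that a small error is hard to reach. They are also compatible with bounds for gradient descent that are polynomial in $1/\varepsilon$, since the hard instances have long and exponentially flat valleys.

A single neuron can have exponentially many local minima [4], and its global training is NP-hard [5]. Predicting the trajectory of online gradient descent can be PSPACE-hard [6]. None of these results applies to an algorithm that may return any stationary point. For that task, CLS-completeness is known for functions given by circuits [7], for polynomials of degree five on a box [8], and for quadratic polynomials on a box [9]. Unconstrained functions given by circuits are treated in [10]. The closest result is [9], and our reduction starts from it. We are not aware of an earlier CLS-completeness theorem for neural network training.

The difficulty is that (1.2) has no constraints, no prescribed offsets and no weights on the examples. A steep sigmoid cannot simply serve as a wall, because it brings a large penalty with it. Moreover, *every* stationary point must encode a solution, including all saddles. Our main device is a family of examples spaced equally on a circle. Its error is rotation invariant up to an exponentially small term, and for every $\lambda<\lambda_*$ it can be given a circular valley. A chain of such valleys imitates a box constraint and creates no unwanted stationary points.

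Several supporting ideas are borrowed. Computing with circle constraints comes from the theory of linkages [14], and repeated squaring is a classical source of doubly exponential scales. Lemma 5 combines gates with geometrically decreasing weights [9,13], shifted sampling of binary digits [15], and the use of error-correcting codes in [16].

Section 2 contains the construction, Section 3 the tractability, hardness and weight decay theorems, and Section 4 the logistic case. The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ and the constants in $O(\cdot)$ depend only on $f$ and $\lambda$, and may change from line to line.

## 2 Preliminary lemmas

By Cauchy's estimates, all derivatives of $f$ of positive order are bounded on $|\operatorname{Im}z|\le h_0/2$. Difference quotients show that they are computable in polynomial time on $\mathbb R$, and that $f'''(t)\to0$ as $t\to\pm\infty$. We call a real constant *computable* if it can be approximated within $2^{-L}$ in time polynomial in $L$.

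Write $e_\theta=(\cos\theta,\sin\theta)$, and let $\langle\cdot\rangle$ denote the mean over $\theta\in[0,2\pi]$. If $F$ is $2\pi$-periodic, holomorphic and bounded by $S$ on $|\operatorname{Im}\theta|<a$, the trapezoidal rule satisfies [17]

$$\Big|\frac1M\sum_{j=1}^MF(2\pi j/M)-\langle F\rangle\Big|\le\frac{2S}{e^{aM}-1}. \tag{2.1}$$

In Lemmas 1–4 we assume that $f'(0)\ne0$ and $0<\lambda<\lambda_*$. The first lemma holds a weight near the value $1$.

**Lemma 1** There is a finite sum $\Pi(s)=\sum_j\varphi(c_js)$, with nonzero computable $c_j$, such that
$$\Pi'(s)=p(s)(s-1),$$
where $p$ is continuous and $\inf p>0$.

**Proof** Let $\varsigma=-\operatorname{sign}f'(0)$. For a positive integer $A$, put $\Pi_A(s)=\varphi(As)+A^4\varphi(\varsigma s/A^2)$. Then

$$A^{-2}\Pi_A'(s)=\lambda s-|f'(0)|+O(A^{-1}+|s|A^{-2}),\qquad A^{-2}\Pi_A''(s)=\lambda+f''(As)+O(A^{-2}).$$

Let $\bar s=|f'(0)|/\lambda$ and take $A$ large. Then $\Pi_A''>0$ on $[\bar s/2,2\bar s]$. The derivative $\Pi_A'$ is negative to the left of this interval and positive to its right, and $\Pi_A'(s)/s$ has a positive lower limit as $|s|\to\infty$. So $\Pi_A'$ has exactly one zero $s_0$, which is positive and simple. It is computable by bisection. Take $\Pi(s)=\Pi_A(s_0s)$. ∎

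The next lemma produces the circular valley.

**Lemma 2** There are computable constants $b,B$ and $\alpha,\beta>0$, and a positive integer $K$, such that

$$G(s,X)=\big\langle\varphi(bs+\alpha X\cdot e_\theta)+\varphi(Bs+\beta X\cdot e_\theta)\big\rangle+K\Pi(s),\qquad s\in\mathbb R,\ X\in\mathbb R^2,$$

has the following properties, where $r=\|X\|$.

(1) $\nabla_XG=m(s,r)X$, where $m$ and its first derivatives are bounded.

(2) There is a bounded Lipschitz function $\hat s$ with $(s-\hat s(r))\,\partial_sG\ge(s-\hat s(r))^2$ everywhere.

(3) The function $\mu(r)=m(\hat s(r),r)$ equals $h(r)(r^2-1)$, with $h$ continuous and positive. Moreover $\inf_{r\ge2}\mu(r)>0$, and $\mu(0)$ is computable.

**Proof** Put $m_0(t,r)=\langle\varphi''(t+r\cos\theta)\sin^2\theta\rangle$. Rotation invariance and integration by parts give

$$\nabla_X\langle\varphi(t+X\cdot e_\theta)\rangle=m_0(t,\|X\|)X.$$

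Say that a $C^1$ function on $[0,\infty)$ has *property (R)* if, for some $\alpha>0$, it is negative on $[0,\alpha)$, has a simple zero at $\alpha$, is positive beyond $\alpha$, and has a positive lower limit at infinity. This property survives perturbations that are uniformly small together with their first derivative.

The function $f''$ attains its minimum $-\lambda_*$ at some $t_*$. It is analytic and not constant, so $f'''(t)$ has the sign of $t-t_*$ near $t_*$. Hence $\partial_rm_0(t_*,r)>0$ for small $r>0$. Also $m_0(t_*,r)$ equals $(\lambda-\lambda_*)/2<0$ at $r=0$, is strictly larger for every $r>0$, and tends to $\lambda/2$ as $r\to\infty$. Therefore $m_0(t_*,\cdot)+a^2\lambda/2$ has property (R) when $a^2\lambda$ is slightly larger than $\lambda_*-\lambda$. Fix such a rational $a>0$.

If $F$ is bounded and vanishes at infinity, then

$$\sup_{r\ge0}\big\langle|F(B+r\cos\theta)|\sin^2\theta\big\rangle\to0\qquad(B\to\infty).$$

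Indeed, for fixed $A$, the set where $|B+r\cos\theta|\le A$ is empty unless $r\ge B-A$. In that case its measure with weight $\sin^2\theta$ is $O(A/r)$. Apply this to $F=f''$ and $F=f'''$. For a rational $b$ near $t_*$ and a large integer $B$, it follows that $m_0(b,r)+a^2m_0(B,ar)$ has property (R).

Now let
$$G_0(s,X)=\langle\varphi(bs+X\cdot e_\theta)+\varphi(Bs+aX\cdot e_\theta)\rangle+K\Pi(s).$$
Then $\partial_sG_0=K\Pi'(s)+\psi(s,r)$, where $|\psi|\le C(1+|s|)$ and $\psi$ has bounded first derivatives. Choose a compact interval $I$ centred at $1$ on which $\Pi''>0$. For large $K$ we have $\partial_s^2G_0\ge cK\ge1$ on $I$, and $\partial_sG_0/(s-1)\ge2$ outside its interior.

Thus $\partial_sG_0$ has a unique zero $\hat s(r)$, and (2) holds for $G_0$. The equation for $\hat s$ and the implicit function theorem give $|\hat s-1|+|\hat s'|=O(1/K)$. Consequently

$$m_0(b\hat s(r),r)+a^2m_0(B\hat s(r),ar)$$

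has property (R) for large $K$. By (2.1) and bisection, its zero $\alpha$ and its value at $0$ are computable. Take $G(s,X)=G_0(s,\alpha X)$ and rescale $\hat s$ accordingly. ∎

We now join copies of $G$. Let $m_1=\sup|m|$ and $\mu_1=\inf_{r\ge2}\mu(r)$. Fix a rational $\gamma$ and an integer $K_1$ with

$$0<\gamma\le\min\Big\{\frac1{17},\frac{\mu_1}{14m_1}\Big\},\qquad K_1\inf p\ge10m_1.$$

A *link* is the function

$$L(y,y',s,w)=G\big(s,(U,V)\big)+K_1\Pi(w),\qquad U=2\sqrt{\gamma(1-\gamma)}\,y,\quad V=w-2\gamma y'.$$

Its valley is the curve $g(y,y')=0$, where

$$g(y,y')=(1-\gamma)y^2+\gamma y'^2-y',\qquad U^2+(1-2\gamma y')^2-1=4\gamma g(y,y'). \tag{2.2}$$

On the relevant part of this curve, $y'$ is roughly $y^2$. A *chain* is a sum

$$T=\sum_{l=1}^kD_l\,L(y_{l-1},y_l,s_l,w_l),\qquad y_0=x,\quad y_k=0, \tag{2.3}$$

where the $D_l$ are positive integers, $D_l/D_{l+1}\in\{1,2\}$ and $D_1\le2^k$. Its variables other than $x$ are called *internal*.

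Put $\varepsilon=2^{-k^2}$, and call a quantity *negligible* if its modulus is at most $C^k\varepsilon$. The next lemma says that a chain lets $x$ move freely in $(-1,1)$ and pushes it back from outside.

**Lemma 3** Let $k$ be sufficiently large and $2^{-k/2}\le\delta\le1/2$. Suppose that all partial derivatives of $T$ in the internal variables have modulus at most $2\varepsilon$. Put $F=\partial_xT$.

(1) The negative part of $F\operatorname{sign}x$ is negligible.

(2) If $|x|\ge1+\delta$, then $|F|\ge c\delta$.

(3) If $|x|\le1-\delta$, then $F$ is negligible. There is also a direction with $x$-component $1$ and norm at most $C^k$ along which the second derivative of $T$ is negligible.

Independently of the hypothesis on the derivatives, the following holds.

(4) For every $|x|\le1-\delta$, the internal variables can be given values of modulus at most $C$ for which $T-\inf T$ is negligible.

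**Proof** *Step 1: the equilibrium equations.* Let $X_l=(U_l,V_l)$ be the argument of the $l$-th link. Put $r_l=\|X_l\|$, $\nu_l=m(s_l,r_l)$ and $g_l=g(y_{l-1},y_l)$. The derivative in $s_l$ and Lemma 2 give

$$\nu_l=\mu(r_l)+O(\varepsilon). \tag{2.4}$$

The derivative in $w_l$ gives $\nu_lV_l+K_1p(w_l)(w_l-1)=O(\varepsilon)$. Since $1-2\gamma y_l=V_l-(w_l-1)$, we obtain

$$1-2\gamma y_l=\vartheta_lV_l+O(\varepsilon),\qquad\vartheta_l=1+\frac{\nu_l}{K_1p(w_l)}\in[0.9,1.1]. \tag{2.5}$$

For $1\le l<k$, the derivative in $y_l$ gives

$$\nu_lV_l=2(1-\gamma)\frac{D_{l+1}}{D_l}\,y_l\nu_{l+1}+O(\varepsilon). \tag{2.6}$$

*Step 2: there are no distant equilibria.* Suppose that $|y_l|>1/(4\gamma)$ for some $1\le l<k$. Then $|U_{l+1}|\ge2$, so $\nu_{l+1}\ge\mu_1-O(\varepsilon)$. The right side of (2.6) therefore has modulus at least $3\mu_1|y_l|/4$. By (2.5), the left side has modulus at most $7m_1\gamma|y_l|\le\mu_1|y_l|/2$. This is impossible.

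We have

$$F=4\gamma(1-\gamma)D_1\nu_1x. \tag{2.7}$$

If $|x|>1/(4\gamma)$, then $\nu_1\ge\mu_1/2$, and (1) and (2) follow. So assume that $|y_l|\le1/(4\gamma)$ for all $l\ge0$. Then $V_l\in[0.4,1.7]$ and $r_l\le C$. By (2.2), (2.4) and (2.5),

$$4\gamma g_l=(r_l^2-1)+(\vartheta_l^2-1)V_l^2+O(\varepsilon)=\nu_l\Big(\frac1{h(r_l)}+\frac{(\vartheta_l+1)V_l^2}{K_1p(w_l)}\Big)+O(\varepsilon).$$

Together with (2.6), this yields

$$\nu_l=h_lg_l+O(\varepsilon),\qquad c\le h_l\le C\qquad(1\le l\le k), \tag{2.8}$$

$$\nu_l=a_ly_l\nu_{l+1}+O(\varepsilon),\qquad D_{l+1}/D_l\le a_l\le5\qquad(1\le l<k). \tag{2.9}$$

*Step 3: proof of (1).* If $y_l\le0$, then $g_l\ge|y_l|$, so $\nu_l\ge-C\varepsilon$ by (2.8). This applies in particular to $l=k$. If $y_l>0$, then (2.9) bounds the negative part of $\nu_l$ by $C$ times that of $\nu_{l+1}$, plus $C\varepsilon$. By downward induction, all $\nu_l$ have negligible negative parts, and so do all $g_l$. Now use (2.7).

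*Step 4: proof of (2).* Let $l\ge1$ be the first index with $y_l<1+\delta$. Then $|y_{l-1}|\ge1+\delta$. Since $y-\gamma y^2$ increases for $y\le1/(2\gamma)$,

$$g_l\ge(1+\delta)^2-(1+\delta)\ge\delta.$$

Thus $\nu_l\ge c\delta$. For $1\le j<l$ we have $y_j\ge1$, and (2.9) gives successively $D_j\nu_j\ge D_{j+1}\nu_{j+1}-CD_1\varepsilon$. Hence $D_1\nu_1\ge c\delta$, which proves (2).

*Step 5: proof of (3).* We claim that, for a negligible $\varepsilon'>0$,

$$|y_{l-1}|\le1-\delta/2\quad\Longrightarrow\quad|y_l|\le y_{l-1}^2+\varepsilon'. \tag{2.10}$$

If $y_l<0$, then (2.9) and Step 3 bound $\nu_l$ above by a negligible quantity. Hence $|y_l|\le g_l$ is negligible. If $y_l\ge0$, Step 3 gives $y_l-\gamma y_l^2\le(1-\gamma)y_{l-1}^2$ up to a negligible error. This forces $y_l<1$, so the left side is at least $(1-\gamma)y_l$. The claim follows.

Induction in (2.10) gives $|y_l|\le(1-\delta)^{2^l}+3^l\varepsilon'$. As $\delta\ge2^{-k/2}$, the number $y_{k-1}$ is negligible. By (2.8), so is $\nu_k$. By (2.9) and (2.7), so are all $\nu_l$ and $F$.

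Define a direction by $\dot s_l=\dot w_l=0$, $\dot y_0=1$, $\dot y_k=0$ and

$$\dot y_l=2(1-\gamma)y_{l-1}\dot y_{l-1}/V_l\qquad(1\le l<k).$$

Its norm is at most $C^k$. The second derivative of the $l$-th link along it is

$$\nu_l\|\dot X_l\|^2+r_l^{-1}\,\partial_rm(s_l,r_l)\,(X_l\cdot\dot X_l)^2.$$

Here $X_l\cdot\dot X_l=0$ for $l<k$, and $X_k\cdot\dot X_k=4\gamma(1-\gamma)y_{k-1}\dot y_{k-1}$ is negligible. This proves (3).

*Step 6: proof of (4).* By Lemma 2, $\min_sG(s,X)$ is a function of $r$ with derivative $r\mu(r)$. So $G$ is minimal at $s=\hat s(1)$, $r=1$. Take $s_l=\hat s(1)$ and $w_l=1$. For $l<k$, choose $y_l\in[0,y_{l-1}^2]$ with $g_l=0$. This is possible because $g(y,0)\ge0\ge g(y,y^2)$ for $|y|\le1$. The first $k-1$ links then take their minimum value. The last exceeds it by a negligible amount, since $y_{k-1}$ is negligible. ∎

Let $q$ be a quadratic polynomial in $n$ variables. We call $x$ a *$\delta$-KKT point* of $q$ if, for every $i$,

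$$|x_i|\le1+\delta,\qquad x_i<1-\delta\Rightarrow\partial_iq(x)\ge-\delta,\qquad x_i>-1+\delta\Rightarrow\partial_iq(x)\le\delta.$$

We call $q$ *normalized* if its coefficients are rational and have modulus at most $1$.

**Lemma 4** Given a normalized $q$ and a rational $\delta\in(0,1/2]$, one can construct in polynomial time an instance of (1.2) and a rational $\varepsilon>0$. Every input has norm at most $C$ and at most four nonzero entries. Among the weights there are $n$ distinguished ones, denoted by $x$, and every $\varepsilon$-stationary point $\omega$ has the following properties.

(1) $x$ is a $\delta$-KKT point of $q$.

(2) From any $z\in\mathbb Q^J$ one can compute in polynomial time a vector $\tilde x$ with
$$\operatorname{rms}(\tilde x-x)\le C\operatorname{rms}(z-\Xi\omega)+\delta.$$
The computation and the bound use only a known set of coordinates, on which $|\omega\cdot\xi^i|\le C$.

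(3) If $\omega$ is a local minimizer and $\partial_i^2q\le-\delta$, then $|x_i|>1-\delta$.

(4) If $\omega$ is a global minimizer, then $q(x)\le\delta+\min_{[-1+\delta,1-\delta]^n}q$.

**Proof** *Step 1: an ideal error function.* Put $k=k_0+\lceil20\log_2(n/\delta)\rceil$, where $k_0$ is a large constant, and let $\kappa=2^{-k}$ and $\varepsilon=2^{-k^2}$. Below, $o(\cdot)$ refers to $k_0\to\infty$ and is uniform in $q$, $n$ and $\delta$. Write

$$q(x)=q(0)+\sum_id_ix_i+\sum_j\pm\tfrac12(\ell_j\cdot x)^2,$$

with $O(n^2)$ vectors $\ell_j$, each of norm at most $2$ and with at most two nonzero entries. Let $\bar E$ be the sum of the following terms, each with its own internal variables.

- For each $x_i$, take a chain (2.3). Here $D_1$ is the power of $2$ in $[n+k,2(n+k))$, and $D_{l+1}=\max\{1,D_l/2\}$.
- For each nonzero $d_i$, take $\varphi(\kappa d_ix_i/f'(0))$.
- For each negative square, take $G(s,(u,0))$ with $u=(\kappa/|\mu(0)|)^{1/2}\,\ell_j\cdot x$.
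- For each positive square, take $\Pi(w+u)+\Pi(w-u)$ with $u=(\kappa/(2\Pi''(1)))^{1/2}\,\ell_j\cdot x$.

Let $\omega$ collect all the variables. Reading integer coefficients as repetitions, we have

$$\bar E(\omega)=\Big\langle\sum_{j=1}^{J_0}\varphi(\omega\cdot\xi_j(\theta))\Big\rangle,\qquad J_0=O(nD_1).$$

Each $\xi_j$ is a trigonometric polynomial of degree at most one, with norm $O(1)$ and at most four nonzero entries. Moreover,

$$\Big\langle\sum_j(\omega\cdot\xi_j(\theta))^2\Big\rangle\ge c\|\omega\|^2. \tag{2.11}$$

Indeed, the copies of $\Pi$ control every variable $s$ and $w$. Every remaining variable is controlled by the coordinate $U$ of a link.

*Step 2: the training set.* Put $R=C\sqrt{J_0}$ with $C$ large, so that $R^2=O(n^2k)$. Let $M=k^3\lceil R\rceil$. The inputs are the $J=MJ_0$ vectors $\xi_j(2\pi l/M)$, $1\le l\le M$, with their entries rounded to rationals within $\varepsilon^2$. Entries that vanish identically are kept zero. This takes polynomial time.

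The trapezoidal rule is exact for the left side of (2.11). So $Z=\|\Xi\omega\|$ satisfies $Z^2\ge cM\|\omega\|^2$, also after rounding. Since $f'$ is bounded,

$$\omega\cdot\nabla E(\omega)\ge\lambda Z^2-C\sqrt J\,Z.$$

Therefore $\|\nabla E(\omega)\|\le1$ implies $Z\le C\sqrt J$, and hence $\|\omega\|\le R$.

For $\|\omega\|\le R$, the integrands of $\bar E$, $\nabla\bar E$ and $\nabla^2\bar E$ are holomorphic and $O(J_0R^2)$ on $|\operatorname{Im}\theta|<c/R$. By (2.1), the functions $E/M$ and $\bar E$, their gradients and their Hessians differ on this ball by at most

$$CJ_0R^2\big(e^{-ck^3}+\varepsilon^2\big)\le\varepsilon. \tag{2.12}$$

In particular, every $\varepsilon$-stationary point of $E$ satisfies $\|\nabla\bar E\|\le2\varepsilon$, and Lemma 3 applies to each chain.

*Step 3: proof of (1).* In the term for a negative square, Lemma 2 gives $s=\hat s(|u|)+O(\varepsilon)$. The derivative of this term in $u$ is therefore
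$$\mu(0)u+O(u^2+\varepsilon|u|).$$
In the term for a positive square, Lemma 1 gives $|w-1|\le|u|+O(\varepsilon)$. Its derivative in $u$ is
$$2\Pi''(1)u+O(u^2+\varepsilon|u|).$$
The term for $d_i$ has derivative $\kappa d_i+O(\kappa^2R)$ in $x_i$. Since $u=O(\sqrt\kappa R)$ and $\kappa^{3/2}n^2R^2=o(\kappa\delta)$, the derivative of $\bar E$ in $x_i$ gives

$$F_i+\kappa\,\partial_iq(x)=o(\kappa\delta), \tag{2.13}$$

where $F_i$ is the derivative of the $i$-th chain in $x_i$.

It follows that $F_i=O(\kappa nR)=o(\delta)$, so $|x_i|<1+\delta$ by Lemma 3(2). If $x_i<1-\delta$, then either $|x_i|\le1-\delta$ or $x_i<0$. By Lemma 3(3) or 3(1), the positive part of $F_i$ is negligible. Then (2.13) gives $\partial_iq(x)\ge-\delta$. The remaining condition is symmetric.

*Step 4: proof of (2).* The first link of the $i$-th chain contains $D_1M$ examples whose pre-activations, up to negligible rounding errors, are

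$$bs_1+\alpha(U_1\cos\theta+V_1\sin\theta),\qquad\theta\in(2\pi/M)\mathbb Z.$$

These numbers are $O(1)$. Multiplying them by $2\cos\theta$ and averaging gives $\alpha U_1$, a fixed nonzero multiple of $x_i$.

Clip the corresponding entries of $z$ to $[-C,C]$, and define $\tilde x_i$ by the same operation, computed with sufficient precision. By the Cauchy–Schwarz inequality, $|\tilde x_i-x_i|$ is at most $C$ times the root mean square error on these examples, plus $\delta$. The $n$ groups of examples are disjoint, and $J=O(nD_1M)$. This proves (2).

*Step 5: proof of (3).* Suppose that $|x_i|\le1-\delta$. Take the direction of Lemma 3(3), extended by zero to the other variables. The two kinds of square terms have second derivatives in $u$ equal to $\mu(0)+O(|u|+\varepsilon)$ and $2\Pi''(1)+O(|u|+\varepsilon)$. With (2.12), the second derivative of $E/M$ in this direction is

$$\kappa\,\partial_i^2q+o(\kappa\delta)<0.$$

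So $\omega$ is not a local minimizer.

*Step 6: proof of (4).* Minimize each square term over its internal variable. Up to a constant and an error $O(|u|^3)$, the result is $\mu(0)u^2/2$ or $\Pi''(1)u^2$, respectively. Each chain is at least its infimum. Hence, for a number $E_0$ independent of $\omega$,

$$E(\omega)/M\ge E_0+\kappa q(x)-o(\kappa\delta)\qquad(\|\omega\|\le R).$$

By Lemma 3(4), every $x\in[-1+\delta,1-\delta]^n$ extends to a point of this ball at which $E/M=E_0+\kappa q(x)+o(\kappa\delta)$. Comparing these values proves (4). ∎

The last lemma makes a coarse approximation reveal an accurate one. It does not involve $f$.

**Lemma 5** There is an absolute constant $c_1>0$ with the following property. Given a normalized $q_0$ in $n_0$ variables $x'$ and a number $\delta_0=2^{-d}$, $d\ge1$, one can construct in polynomial time a normalized quadratic polynomial $q(x',t)=q_0(x')+q_1(x',t)$ and a rational $0<\delta\le\min\{\delta_0,c_1\}$ such that:

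(1) $q_1$ contains no squares, $q_1(x',0)=0$, and the moduli of its coefficients sum to at most $\delta_0$.

(2) From any rational vector within root mean square distance $2c_1$ of a $\delta$-KKT point $(x',t)$ of $q$, one can compute in polynomial time a list of vectors, one of which is within $\delta_0$ of $x'$ in every coordinate.

**Proof** Put $\tau=\delta_0/(240n_0)$. A *gate* is a new variable $t_j$ together with an affine function $A_j$ of $x'$ and the earlier gates, whose coefficients have moduli summing to at most $3$. For a list of $n_1$ gates put

$$q_1=-\sum_{j=1}^{n_1}\tau^jt_jA_j,\qquad\delta=\min\{\tau^{n_1+1},c_1\}.$$

This gives (1). At a $\delta$-KKT point, $|\partial_{t_j}q+\tau^jA_j|\le4\tau^{j+1}$. Hence

$$|A_j|\ge9\tau\quad\Longrightarrow\quad|t_j-\operatorname{sign}A_j|\le\delta. \tag{2.14}$$

On values within $\delta$ of $\pm1$, the choice $A_j=1-t_a-t_b$ computes NAND, and $A_j=t_a$ makes a copy. Thus gates can simulate Boolean circuits.

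We use $2n_0$ blocks of gates, indexed by $l=1,\dots,2n_0$. For each $i$, block $l$ extracts $d+1$ signed binary digits of

$$v=x_i'/2+30\tau l\in[-1,1].$$

The gate for the $j$-th digit uses the affine function $v-\sum_{a<j}2^{-a}t^{(a)}$, where the $t^{(a)}$ are the preceding digit gates.

Suppose that $v$ has distance at least $10\tau$ from $2^{-d-1}\mathbb Z$. By induction, (2.14) then applies to all these gates, and their signs are the exact digits. They determine $v$ within $2^{-d-1}$, and hence $x_i'$ within $\delta_0$.

For each $i$, the distance condition fails for at most one $l$. Indeed, the shifts are $30\tau$ apart and span less than half the grid spacing. So at least half of the blocks are *good*, meaning that the condition holds in them for all $i$.

In each block, further gates encode the digits by a binary code that has polynomial-time encoding and polynomial-time correction of a fixed positive fraction of errors [18]. Finally, repeat every codeword equally often, until the copies account for at least half of all $n=n_0+n_1$ variables.

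The copies in good blocks contain at least $n/4$ variables. A vector within root mean square distance $2c_1$ has the wrong sign in at most $16c_1^2n$ of them. Therefore some copy in a good block has a fraction at most $64c_1^2$ of errors. Choose a rational $c_1$ so small that this fraction can be corrected, and decode every copy. ∎

## 3 Main results

We begin with the upper bounds, which follow from standard methods.

**Theorem 6 (Tractability theorem)** Let Assumption 1 hold, and fix a rational $\lambda>0$. Then Problem S belongs to CLS. If $f'(0)=0$ or $\lambda\ge\lambda_*$, Problems S and N$_c$ are solvable in polynomial time, even when $c>0$ is given in binary.

**Proof** Select a basis of the columns of $\Xi$ and set the other weights to zero. The full gradient is a linear function of the restricted gradient, with rational coefficients of polynomial length. We may therefore assume that $H=\Xi^{\mathsf T}\Xi$ is invertible.

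Since $f'$ is bounded, the set $\{E\le E(0)+1\}$ lies in a known box of polynomial description length. Let $\Lambda\ge1$ be a Lipschitz constant of $\nabla E$ of polynomial length, and assume $\varepsilon\le1$.

The map $\Psi(\omega)=-\lambda^{-1}H^{-1}\Xi^{\mathsf T}f'(\Xi\omega)$, with $f'$ applied coordinatewise, also takes values in a box of polynomial description length. It can be approximated in polynomial time and has a Lipschitz constant of polynomial length. Finding an approximate fixed point of such a map is in PPAD [12]. Since $\nabla E(\omega)=\lambda H(\omega-\Psi(\omega))$, Problem S is in PPAD.

For PLS, take a fine grid in the first box, containing $0$. The cost of a grid point is $E$ computed within $\varepsilon^2/(100\Lambda)$. A point that costs more than $0$ does has the neighbour $0$. Any other point $\omega$ has as neighbour a grid point within $\varepsilon/(10\Lambda)$ of $\omega-\nabla E(\omega)/\Lambda$, provided that this lies in the box. If $\|\nabla E(\omega)\|>\varepsilon$, this step lowers $E$ by at least $\varepsilon^2/(4\Lambda)$. It then stays in the box and lowers the cost. So every local optimum is $\varepsilon$-stationary. Membership in CLS follows from $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [7].

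If $f'(0)=0$, then $\omega=0$ is stationary. If $\lambda\ge\lambda_*$, then $E$ is convex. The ellipsoid method finds $\omega$ with $E(\omega)-\min E\le\varepsilon'$ in time polynomial in the input size and $\log(1/\varepsilon')$ [19]. Such a point satisfies $\|\nabla E(\omega)\|^2\le2\Lambda\varepsilon'$, which solves Problem S.

In this case $\varphi''$ is nonnegative, tends to $\lambda$ at infinity, and has finitely many zeros, each of finite order. So there is a fixed exponent $\rho$ such that

$$\varphi(t+\Delta)-\varphi(t)-\varphi'(t)\Delta\ge C^{-1}\min\{|\Delta|,1\}^{\rho}.$$

Summing this over the pre-activations of a minimizer shows that the same algorithm solves Problem N$_c$. ∎

For the converse we use three known results.

- Given a rational quadratic polynomial $q_0$ and $\varepsilon_0>0$ in binary, it is CLS-hard to find $x\in[-1,1]^{n_0}$ such that, for all $i$,
$$x_i<1\Rightarrow\partial_iq_0(x)\ge-\varepsilon_0,\qquad x_i>-1\Rightarrow\partial_iq_0(x)\le\varepsilon_0. \tag{3.1}$$
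This is the theorem of Fearnley, Goldberg, Hollender and Savani [9], after an affine change of the box.
- In a graph with nonnegative integer edge weights, it is PLS-hard to find a cut that cannot be enlarged by moving one vertex [13].
- In such a graph, it is NP-hard to find a maximum cut [20].

**Theorem 7 (Hardness theorem)** Let Assumption 1 hold, let $f'(0)\ne0$, and fix a rational $\lambda\in(0,\lambda_*)$. There is a constant $c=c(f,\lambda)>0$ such that:

(1) Problem S is CLS-complete.

(2) Problem N$_c$ is CLS-hard.

(3) Problem N$_c$ is PLS-hard if $\omega^*$ is required to be a local minimizer, and NP-hard if it is required to be a global minimizer.

These statements hold for inputs of norm at most $C$ with at most four nonzero entries. Parts (2) and (3) also hold when the pre-activations $\omega^*\cdot\xi^i$ are replaced by the logistic outputs $\sigma(\omega^*\cdot\xi^i)$.

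**Proof** Given $q_0$ and $\delta_0$, apply Lemma 5 and then Lemma 4. Let $\omega$ be any $\varepsilon$-stationary point of the resulting instance, with distinguished weights $(x',t)$. These form a $\delta$-KKT point of $q$. By Lemma 5(1), $x'$ is a $3\delta_0$-KKT point of $q_0$.

Choose $c$ so that $Cc\le c_1$, with $C$ as in Lemma 4(2). From any $z$ with $\operatorname{rms}(z-\Xi\omega)\le c$, we can then compute a list containing a vector $\tilde x$ with

$$\|\tilde x-x'\|_\infty\le\delta_0. \tag{3.2}$$

Only bounded pre-activations are used, and $\sigma^{-1}$ is Lipschitz on $\sigma([-C,C])$. After decreasing $c$, approximate logistic outputs therefore suffice as well.

To prove (1) and (2), start with an instance of (3.1), scaled so that $q_0$ is normalized. Take $\delta_0\le\min\{1/8,\varepsilon_0/(13n_0)\}$. In each vector on the list, replace every coordinate of modulus at least $1-4\delta_0$ by its sign. The vector in (3.2) becomes a point $\hat x\in[-1,1]^{n_0}$ with $\|\hat x-x'\|_\infty\le5\delta_0$. If $\hat x_i<1$, then $x_i'<1-3\delta_0$, so

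$$\partial_iq_0(\hat x)\ge-3\delta_0-5(n_0+1)\delta_0\ge-\varepsilon_0.$$

The other condition in (3.1) follows in the same way. We find a solution by testing the vectors on the list. This proves (2). Taking $z=\Xi\omega$ for a solution $\omega$ of Problem S, and using Theorem 6, proves (1).

For (3), let $W_{ij}$ be the edge weights of a graph on $n_0$ vertices. Put $W=1+\sum_{i<j}W_{ij}$ and

$$q_0(x')=\frac1W\Big(\sum_{i<j}W_{ij}x_i'x_j'-\frac14\sum_ix_i'^2\Big),\qquad\delta_0\le\frac1{100n_0W}.$$

Let $\omega$ be a local minimizer. Since $\partial_{x_i'}^2q=-1/(2W)\le-\delta$, Lemma 4(3) shows that each $x_i'$ is within $\delta$ of a sign $\bar x_i$. The KKT conditions give

$$\bar x_i\sum_{j\ne i}W_{ij}\bar x_j\le\frac12+4W\delta_0<1.$$

The left side is an integer, so it is at most $0$. It is also the gain in cut weight from moving vertex $i$. Thus $\bar x$ is a locally maximal cut. By (3.2), it occurs among the sign patterns on the list.

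If $\omega$ is a global minimizer, apply Lemma 4(4) to $((1-\delta)v,0)$ for any $v\in\{-1,1\}^{n_0}$. This gives

$$q_0(\bar x)\le q_0(v)+11n_0\delta_0<q_0(v)+1/W.$$

The values of $q_0$ at vertices of the cube differ by multiples of $1/W$, so $\bar x$ is a maximum cut. It suffices to return the best cut on the list. ∎

Theorem 7(2) applies to every training method that converges to stationary points, including online gradient methods with stochastic inputs. Suppose that such a method could always bring its outputs within $c$ of their limit in polynomial time. Then every problem in CLS would have a polynomial-time algorithm, randomized if the method is.

The penalty of [1] becomes ordinary weight decay when the inputs are whitened. This transfers the result to the more common penalty.

**Theorem 8 (Weight decay theorem)** Let $f$ be nonconvex and satisfy Assumption 1, with $f'(0)\ne0$. For every fixed rational $\lambda'>0$, Problem S for

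$$E^{\rm wd}(v)=\sum_{i=1}^Jf(v\cdot\zeta^i)+\frac{\lambda'}2\|v\|^2$$

is CLS-complete, and Problem N$_c$ is CLS-hard for some $c=c(f)>0$.

**Proof** Membership is proved as in Theorem 6, with $\lambda'I$ in place of $\lambda H$ and without discarding columns.

For hardness, fix a rational $\lambda\in(0,\lambda_*)$ and take the instance used for Theorem 7(1), with its tolerance $\varepsilon$. By (2.11), $H=\Xi^{\mathsf T}\Xi$ is positive definite. Let $S$ be a symmetric rational approximation of $(\lambda'/\lambda)^{1/2}H^{-1/2}$. Put $\zeta^i=S\xi^i$ and $\omega=Sv$. Then $v\cdot\zeta^i=\omega\cdot\xi^i$, and

$$\nabla E(\omega)=S^{-1}\nabla E^{\rm wd}(v)+(\lambda H-\lambda'S^{-2})Sv. \tag{3.3}$$

If $\|\nabla E^{\rm wd}(v)\|\le1$, then $\lambda'\|v\|\le1+C\sum_i\|\zeta^i\|$. Hence polynomially many digits of $S$ make the last term of (3.3) smaller than $\varepsilon/2$. A tolerance of polynomial length for $E^{\rm wd}$ does the same for the first term. Every solution, and in particular every exact stationary point, thus gives an $\varepsilon$-stationary point of $E$ with the same pre-activations. The proof of Theorem 7 applies to it. ∎

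## 4 The logistic example

Return to (1.1), for which $f=(1-\sigma)^2/2$. The logistic function is holomorphic and bounded on $|\operatorname{Im}z|\le\pi/2$. With $P=1-\sigma(t)$,

$$f'(t)=-P^2(1-P),\qquad f''(t)=P^2(1-P)(2-3P).$$

So Assumption 1 holds, and $f'(0)=-1/8$. The maximum of $-f''$ is attained at the larger root $P=(15+\sqrt{33})/24$ of $12P^2-15P+4$. This gives

$$\lambda_*=\frac{55\sqrt{33}-39}{4608}=0.06010\ldots$$

For $\lambda=0$, exact stationary points need not exist, but Problem S is easy. Among the vectors $(1,j,\dots,j^{N-1})$, $1\le j\le NJ$, there is one that is orthogonal to no nonzero input. Since $|f'(t)|\le e^{-|t|}$, a multiple of it with polynomially many digits is $\varepsilon$-stationary. Table 1 collects the three regimes.

**Table 1** Problem S for the error function (1.1) with logistic $\sigma$, binary targets and fixed rational $\lambda$

| Coefficient | Complexity | Reason |
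|---|---|---|
| $\lambda=0$ | polynomial time | the neuron can be saturated |
| $0<\lambda<\lambda_*$ | CLS-complete | Theorem 7 |
| $\lambda\ge\lambda_*$ | polynomial time | Theorem 6 |

The positive coefficients tested in [1] range from $0.001$ to $0.01$. For the logistic function they all lie in the middle regime, where the penalty rules out the saturated solutions but does not make the error convex for every training set.

## References

1 Shao H M, Wu W, Li F. Convergence of online gradient method with a penalty term for feedforward neural networks with stochastic inputs. Numer. Math. J. Chinese Univ. (English Ser.), 2005, 14(1)

2 Kong J, Wu W. Online gradient methods with a punishing term for neural networks. Northeast. Math. J., 2001, 17: 371-378

3 Li X, Milzarek A, Qiu J. Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality. SIAM J. Optim., 2023, 33: 1092-1120

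4 Auer P, Herbster M, Warmuth M K. Exponentially many local minima for single neurons. Advances in Neural Information Processing Systems 8, 1996

5 Šíma J. Training a single sigmoidal neuron is hard. Neural Computation, 2002, 14: 2709-2728

6 Chatziafratis V, Roughgarden T, Wang J R. On the computational power of online gradient descent. Proc. COLT, 2019

7 Fearnley J, Goldberg P W, Hollender A, Savani R. The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM, 2023, 70(1)

8 Babichenko Y, Rubinstein A. Settling the complexity of Nash equilibrium in congestion games. Proc. STOC, 2021

9 Fearnley J, Goldberg P W, Hollender A, Savani R. The complexity of computing KKT solutions of quadratic programs. Proc. STOC, 2024

10 Hollender A, Zampetakis M. The computational complexity of finding stationary points in non-convex optimization. Proc. COLT, 2023

11 Hubáček P, Yogev E. Hardness of continuous local search: query complexity and cryptographic lower bounds. SIAM J. Comput., 2020, 49: 1128-1172

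12 Etessami K, Yannakakis M. On the complexity of Nash equilibria and other fixed points. SIAM J. Comput., 2010, 39: 2531-2597

13 Schäffer A A, Yannakakis M. Simple local search problems that are hard to solve. SIAM J. Comput., 1991, 20: 56-87

14 Kapovich M, Millson J J. Universality theorems for configuration spaces of planar linkages. Topology, 2002, 41: 1051-1107

15 Daskalakis C, Goldberg P W, Papadimitriou C H. The complexity of computing a Nash equilibrium. SIAM J. Comput., 2009, 39: 195-259

16 Rubinstein A. Settling the complexity of computing approximate two-player Nash equilibria. Proc. FOCS, 2016

17 Trefethen L N, Weideman J A C. The exponentially convergent trapezoidal rule. SIAM Review, 2014, 56: 385-458

18 Justesen J. A class of constructive asymptotically good algebraic codes. IEEE Trans. Inform. Theory, 1972, 18: 652-656

19 Grötschel M, Lovász L, Schrijver A. Geometric Algorithms and Combinatorial Optimization. Springer, Berlin, 1988

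20 Karp R M. Reducibility among combinatorial problems. Complexity of Computer Computations, Plenum, New York, 1972, 85-103
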